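# One square or two? Spline sieves for vanishing score variances in functional data analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang et al. (2023) let the variance of each functional principal component score depend on a single index and vanish for some individuals. They keep it nonnegative by writing it as the square of a spline. We ask what the square costs. Consider nonnegative functions on the line with Hölder smoothness $r>1$, and splines of order at least $r$ on $m$ quasi-uniform knot intervals. The worst-case $L^2$ error of a squared spline has exact order $m^{-\min(r,5/2)}$. No basis improves the exponent $5/2$: for every real linear space of dimension $m$, some nonnegative quadratic with bounded coefficients stays at distance $c(m\log m)^{-5/2}$ from the squares of all its elements. In contrast, a sum of two squared splines attains $m^{-r}$ for every $r$. We apply these results to the unpenalized quasi-likelihood estimator over a bounded sieve, with finitely many components, sparse sub-Gaussian observations and a common number of knots. Its best worst-case rate is $n^{-5/14}$ with one square whenever $r\ge5/2$, and $n^{-r/(2r+2)}$ with two. Zhang et al. state the latter rate for one square. For $r>5/2$ it fails even at a fixed, infinitely differentiable variance function.

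**Key words:** B-spline approximation; Functional principal component analysis; Saturation; Square root rank; Sum of squares; Variance function.

## 1. Introduction

Covariates often affect how much a response curve varies, and several functional regression models let them act on the variances of the principal component scores (Chiou et al., 2003; Backenroth et al., 2018). Zhang et al. (2023) take the variance of the $k$th score to be an unknown function $\rho_k$ of a single index, and allow $\rho_k$ to be exactly zero on part of its domain. Each individual then has its own set of eigenfunctions. To keep $\rho_k$ nonnegative, they fit it as the square of a spline. Squaring a linear expansion is also a standard device in density estimation (Gallant and Nychka, 1987).

However, these two features interact. The theory of Zhang et al. charges the usual approximation error $m^{-r}$ for a function of smoothness $r$ on $m$ knots. This is justified when $\rho_k$ is bounded away from zero, because $\sqrt{\rho_k}$ is then as smooth as $\rho_k$. Individual-specific eigenfunctions arise only when $\rho_k$ reaches zero. What does the square cost in that case, and can a different basis or a few more squares remove the cost?

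Earlier work bears on parts of this question. Square roots of smooth functions can be irregular (Glaeser, 1963; Bony et al., 2006). Ray and Schmidt-Hieber (2017) obtained regular roots under flatness conditions, and Marteau-Ferey et al. (2024) obtained regular sums of squares under conditions on the Hessian. Closest to our positive result, Bony (2005) proved that every nonnegative $C^{2j}$ function on an interval is a sum of two squares of $C^j$ functions. Combined with the standard spline bound, his theorem gives only $m^{-r/2}$, with $r=2j$.

On the negative side, de Boor and Daniel (1974) found saturation for splines with nonnegative coefficients, which form a different set from squared splines. Fawzi et al. (2015), Lee and Wei (2014) and Loconte et al. (2025) showed that one square may need far more parameters than a sum of squares. Their separations concern exact representation and give no approximation rate.

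We establish three results. First, in $L^2$ a squared spline makes full use of smoothness up to $5/2$ and gains nothing beyond it. Up to a logarithm, the same barrier holds for the squares of every real linear space. Second, two squared splines attain the order $m^{-r}$ for every function of smoothness $r$ that is nonnegative on the line, with no condition on its zeros. This doubles the exponent available from Bony's theorem. Third, for sparse designs with finitely many components, we find the exact worst-case rate of the unpenalized quasi-likelihood estimator with any fixed number of squares.

Section 2 describes the model and the sieves, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supporting Information at the end of the paper.

## 2. Model and Estimation Procedure

### 2.1 Model

Individual $i=1,\dots,n$ has covariates $\mathbf X_i\in\mathbb R^p$ and is measured at times $t_{ij}\in[0,1]$, $j=1,\dots,n_i$. The model of Zhang et al. (2023) with $K$ components is

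$$
Y_{ij}=\mu(t_{ij},\mathbf X_i'\boldsymbol\beta)+\sum_{k=1}^K\rho_k(\mathbf X_i'\boldsymbol\alpha_k)^{1/2}\xi_{ik}\,\phi_k(t_{ij})+\sigma\epsilon_{ij}. \tag{1}
$$

Here $\boldsymbol\beta$ and the $\boldsymbol\alpha_k$ are unit vectors, the $\phi_k$ are orthonormal, and $\xi_{ik}$ and $\epsilon_{ij}$ are standardized scores and errors. The conditional covariance function is

$$
\Gamma_{\mathbf x}(s,t)=\sum_{k=1}^K\rho_k(\mathbf x'\boldsymbol\alpha_k)\phi_k(s)\phi_k(t).
$$

Write $\boldsymbol\pi$ for the collection of unknowns and $\boldsymbol\pi_0$ for its true value. Let $\boldsymbol\mu_i$ and $\boldsymbol\Sigma_i$ be the conditional mean and covariance matrix of $\mathbf Y_i=(Y_{i1},\dots,Y_{in_i})'$. We scale the covariates so that $\|\mathbf X_i\|\le1$, and write $\|\cdot\|_q$ for the norm of $L^q[-1,1]$.

Fix $r>1$, and let $l$ be the largest integer strictly below $r$. The $C^r$ norm of a function is the sum of the supremum norms of its derivatives of order at most $l$ and the Hölder seminorms, with exponent $r-l$, of those of order $l$. Let $\mathcal H_r^+$ be the set of nonnegative functions on $\mathbb R$ with $C^r$ norm at most one.

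### 2.2 Estimation

Let $\mathcal S_m$ be the space of splines of order $d$ (degree below $d$) on $[-1,1]$, with simple knots and $m$ knot intervals. We compare the sieves

$$
\mathcal R_{N,m}=\{s_1^2+\dots+s_N^2:\ s_1,\dots,s_N\in\mathcal S_m\}.
$$

Zhang et al. use $N=1$. Their displayed sieve lists the spline itself, but their approximation of $\rho_k$ and their objective function (8) both use its square, and this is the parametrization studied here.

The estimator $\widehat{\boldsymbol\pi}$ is a global maximizer of

$$
L_n(\boldsymbol\pi)=-\frac1{2n}\sum_{i=1}^n\big\{\log|\boldsymbol\Sigma_i|+(\mathbf Y_i-\boldsymbol\mu_i)'\boldsymbol\Sigma_i^{-1}(\mathbf Y_i-\boldsymbol\mu_i)\big\}.
$$

The maximum is over unit index vectors, tensor-product splines $\mu$, orthonormal splines $\phi_k$, functions $\rho_k\in\mathcal R_{N,m}$ and $\sigma^2$. As in the theory of Zhang et al., every argument has $m$ knot intervals. To make the sieve compact, we bound the B-spline coefficients $\boldsymbol\gamma$ of $\mu$ by $n$ in absolute value. We also bound $|\phi_k|$, $\rho_k$, $\sigma^2$ and $\sigma^{-2}$ by $2L$, with $L$ as in (C4) below.

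## 3. Theoretical Properties

We use the following conditions.

(C1) The spline order $d\ge r$ is fixed. The ratio of the largest knot spacing $h$ to the smallest knot spacing $h_*$ is bounded.

(C2) The numbers $K$, $p$ and $N$ are fixed, and the $n_i\ge2$ are bounded. The $\mathbf X_i$ are i.i.d. with a bounded density that is bounded away from zero near the origin. The $t_{ij}$ are i.i.d., independent of the covariates, with a density bounded away from zero.

(C3) Given the design, the $\xi_{ik}$ and $\epsilon_{ij}$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

(C4) The true value lies in the set $\boldsymbol\Pi_r$ of parameters for which $\mu$ and the $\phi_k$ have $C^r$ norm at most $L$, $\rho_k/L\in\mathcal H_r^+$, and $1/L\le\sigma^2\le L$. The constant $L\ge1$ is large enough for $\boldsymbol\Pi_r$ to be nonempty.

Condition (C1) gives $h\asymp h_*\asymp1/m$. Conditions (C2)–(C4) are needed only in Theorem 4, and none of them restricts the zeros of $\rho_k$. Our first result needs none of the four.

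**THEOREM 1 (One square, arbitrary basis).** *Let $2\le q\le\infty$, and let $V$ be any linear space of real Borel functions on $[-1,1]$ with dimension $m\ge2$. There are $a,b\in[0,1]$ such that $\rho(u)=(u-a)^2+b^2$ satisfies*

$$
\inf_{s\in V}\|s^2-\rho\|_q\ge c\,(m\log m)^{-2-1/q},
$$

*where $c>0$ is an absolute constant.*

These quadratics are the variances of scores with a random intercept and slope in the index, and two squared linear functions represent them exactly. The theorem covers splines, wavelets, polynomials and Fourier series alike. It also allows discontinuous bases, so $s$ may change sign in an arbitrary way. We handle the signs by an integrality argument.

**THEOREM 2 (Exact approximation orders).** *Under (C1), for $2\le q\le\infty$ and as $m\to\infty$,*

$$
\sup_{\rho\in\mathcal H_r^+}\ \inf_{R\in\mathcal R_{N,m}}\|\rho-R\|_q\asymp
\begin{cases}m^{-\min(r,\,2+1/q)},&N=1,\\ m^{-r},&N\ge2.\end{cases}
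$$

*Moreover, each $\rho\in\mathcal H_r^+$ has an approximation $R\in\mathcal R_{2,m}$ with $\|\rho-R\|_\infty\le Cm^{-r}$ such that $R(u)=0$ whenever $\rho$ vanishes on $[u-dh,u+dh]$.*

A second square therefore removes the whole loss in order, and it preserves exact zeros apart from a margin of $d$ knot spacings. The proof writes a positive function as $g_1^2+g_2^2$ so that each $g_j$ is irregular only where it is small. On every interval $I$, the size of $g_j$ times its polynomial approximation error is $O(|I|^r)$, with a constant that does not depend on the minimum of the function.

The saturation does not require a function that changes with $m$.

**THEOREM 3 (Saturation at a fixed function).** *There is a nonnegative, compactly supported $\rho^*\in C^\infty(\mathbb R)$, vanishing on $(-\infty,0]$, such that under (C1) and for all large $m$,*

$$
\inf_{s\in\mathcal S_m}\|s^2-\rho^*\|_2\ge c\,m^{-5/2}\exp\{-(\log_2m)^{1/2}\}.
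$$

For fixed $K$ and $m\asymp n^{1/(2r+2)}$, Theorem 1 of Zhang et al. (2023) asserts an error $O_p(m^{-r})$ in a norm that dominates $\|\widehat\rho_1-\rho_{10}\|_2$. The choice $\rho_{10}=\rho^*$ meets their smoothness condition for every $r$. By Theorem 3, the assertion fails for the squared-spline estimator when $r>5/2$. The bound is deterministic, so neither a penalty nor knowledge of the zero set can avoid it.

To state the correct rate, define the loss

$$
\mathcal D_n^2=\frac1n\sum_{i=1}^n\|\widehat{\boldsymbol\mu}_i-\boldsymbol\mu_{0i}\|^2+\int\|\widehat\Gamma_{\mathbf x}-\Gamma_{0\mathbf x}\|_{L^2([0,1]^2)}^2\,dP_{\mathbf X}(\mathbf x).
$$

It involves only the mean and covariance, so no identifiability condition is needed. Put $r_1=\min(r,5/2)$, and $r_N=r$ for $N\ge2$.

**THEOREM 4 (Exact convergence rate).** *Assume (C1)–(C4), and let $m\asymp n^v$ with $0<v<1/2$. Put $\delta_n=m/\sqrt n+m^{-r_N}$. There are $c,C>0$ such that*

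$$
\sup_{\boldsymbol\pi_0\in\boldsymbol\Pi_r}P(\mathcal D_n>C\delta_n)\to0,\qquad
\sup_{\boldsymbol\pi_0\in\boldsymbol\Pi_r}P(\mathcal D_n>c\delta_n)\to1 .
$$

With two squares, $v=1/(2r+2)$ gives $n^{-r/(2r+2)}$, the usual rate for a bivariate regression function (Stone, 1982). With one square and $r\ge5/2$, the best choice is $v=1/7$, which gives $n^{-5/14}$. Keeping $v=1/(2r+2)$ with one square gives $n^{-5/(4r+4)}$, which deteriorates as $r$ grows. For cubic splines and $r=4$, the same knots yield $n^{-1/4}$ with one square and $n^{-2/5}$ with two.

## 4. Discussion

The difficulty for a single square comes from small positive local minima of the variance. Near such a minimum, the root of $(u-a)^2+b^2$ bends on the scale $b$, and a second square absorbs the term $b^2$. With two squares the likelihood remains smooth in the spline coefficients, and a penalty on $\sqrt{\rho_k}$ becomes a group penalty on a pair of spline values. The positive part of a spline also attains $m^{-r}$, at the price of a likelihood that is not differentiable.

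Several limits remain. First, we do not know whether the logarithm in Theorem 1 is needed. Second, Theorem 2 uses nonnegativity beyond the ends of the index range. For $1+u$ on $[-1,1]$, rescaling the first knot interval shows that no number of squares beats $m^{-3/2}$ in $L^2$. Finally, the upper bound in Theorem 4 concerns the global unpenalized maximizer with fixed $K$. Penalized selection and the convergence of algorithms require separate study.

## Supporting Information

The positive constants $c$ and $C$ may change from line to line. For an interval $I$, let $\|g\|_I=\sup_I|g|$, and let $\mathcal E(g;I)$ be the distance in this norm from $g$ to the polynomials of degree at most $l$.

### S1. Proof of Theorem 1

We compare a matrix of values of $V$ with an integer matrix. The rank bound in Step 2 is standard (Alon, 2009). The use of integrality to limit small singular values in Step 3 is familiar from Lück (1994).

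Put $M=\lceil C_0m\log m\rceil$, $\tau_0=1/(8M)$, $b=\tau_0/10$ and $\delta=c_0\tau_0^{2+1/q}$, where $C_0$ is large and $c_0$ is small. Let $f_a(u)=(u-a)^2+b^2$. Suppose that every $a\in[0,1]$ has an $s_a\in V$ with $\|s_a^2-f_a\|_q<\delta$. By continuity and compactness we may take $a\mapsto s_a$ piecewise constant. It suffices to derive a contradiction.

*Step 1: a random grid.* Draw $y$ and $\tau$ independently and uniformly from $[0,1/4]$ and $[\tau_0,2\tau_0]$. For $0\le i,j<M$, set

$$
u_i=y+(2i+1)\tau,\qquad a_j=y+2j\tau,\qquad k_{ij}=|2(i-j)+1|.
$$

These points lie in $[0,1]$, and $|u_i-a_j|=k_{ij}\tau$. The map $(y,\tau)\mapsto(a_j,u_i)$ has Jacobian of modulus $k_{ij}\ge1$, so $(a_j,u_i)$ has density at most $4/\tau_0$. Since $q\ge2$, the errors $e_{ij}=|s_{a_j}^2(u_i)-f_{a_j}(u_i)|$ satisfy

$$
E e_{ij}^2\le(4/\tau_0)^{2/q}\delta^2\le4c_0^2\tau_0^4 .
$$

The matrix $\mathbf S$ with entries $S_{ij}=s_{a_j}(u_i)/\tau$ has rank at most $m$. With $\kappa=b/\tau\in[1/20,1/10]$, we have

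$$
|S_{ij}|=(k_{ij}^2+\kappa^2)^{1/2}+\varepsilon_{ij},\qquad|\varepsilon_{ij}|\le e_{ij}/(\tau_0^2k_{ij}).
$$

Also $\sum_{i,j}k_{ij}^{-2}\le\pi^2M/4$. For small $c_0$, some realization therefore has $\sum_{i,j}\varepsilon_{ij}^2\le M/2400^2$. Fix this realization.

*Step 2: a small matrix of high rank.* Let $\mathbf Z$ be the integer matrix with $Z_{ij}=k_{ij}$ if $S_{ij}\ge0$ and $Z_{ij}=-k_{ij}$ otherwise. Put $\mathbf W=\mathbf S-\mathbf Z$. The quantity $(k^2+\kappa^2)^{1/2}-k$ is at most $1/(200k)$, and it is at least $1/1200$ when $k=1$. Hence

$$
\|\mathbf W\|_F\le\frac{\sqrt M}{100},\qquad\sum_i|W_{ii}|\ge\frac M{1200}-\frac M{2400}=\frac M{2400}.
$$

The nuclear norm of $\mathbf W$ lies between $\sum_i|W_{ii}|$ and $(\operatorname{rank}\mathbf W)^{1/2}\|\mathbf W\|_F$. Thus $\operatorname{rank}\mathbf W\ge M/576$. For large $C_0$, the rank $R$ of $\mathbf Z$ satisfies

$$
R-m\ge M/576-2m\ge M/1152.
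$$

*Step 3: integrality.* Let $\sigma_1\ge\dots\ge\sigma_R>0$ be the nonzero singular values of $\mathbf Z$. By the Cauchy–Binet formula, $\prod_i\sigma_i^2$ is the sum of the squared $R\times R$ minors of $\mathbf Z$, so it is at least one.

We have $\sigma_1\le\|\mathbf Z\|_F\le2M^2$. Since $\operatorname{rank}\mathbf S\le m$, the Eckart–Young theorem gives $\sum_{i>m}\sigma_i^2\le\|\mathbf W\|_F^2$. By the inequality of arithmetic and geometric means,

$$
1\le(2M^2)^{2m}\Big(\frac{\|\mathbf W\|_F^2}{R-m}\Big)^{R-m}\le(2M^2)^{2m}(0.1152)^{M/1152}.
$$

For a large absolute constant $C_0$, the right side is below one for all $m\ge2$. This is the required contradiction. ∎

### S2. A decomposition into two squares

We construct roots that satisfy

$$
\|g\|_I\,\mathcal E(g;I)\le C|I|^r. \tag{S1}
$$

The localization and patching follow the method of Fefferman and Phong (1978) and Bony (2005). The local splitting by an extremal polynomial is a representation of the type studied by Karlin (1963). The new part is the estimate (S1). Constants in this section depend only on $r$.

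Let $\mathcal F$ be the set of nonnegative $f\in C^l(\mathbb R)$ such that $\max_{j\le l}|f^{(j)}(0)|=1$ and $f^{(l)}$ has Hölder seminorm at most one with exponent $r-l$.

**LEMMA 1.** *There is $\delta_0>0$ such that every strictly positive $f\in\mathcal F$ can be written on $[-\delta_0,\delta_0]$ as*

$$
f=A^2+g^2,\qquad g=Q\sqrt w,\qquad Q(x)=\prod_{j=1}^{\nu}(x-z_j).
$$

*Here $0\le2\nu\le l$, the $z_j$ are real, $w$ is continuous with $c\le w\le C$, and $A$ is a polynomial of degree below $\nu$, with $A=0$ if $\nu=0$. The $z_j$ and the coefficients of $A$ are bounded by $C$. The function $g$ satisfies (S1) for every $I\subset[-\delta_0,\delta_0]$.*

*Proof. Step 1: extension.* The restrictions of $\mathcal F$ to $[-1,1]$ form a compact subset of $C^l[-1,1]$. For $f_0\in\mathcal F$, the first nonzero derivative at $0$ has an even order $2\nu\le l$ and a value $c_1>0$. For small $\delta>0$,

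$$
f_0^{(2\nu)}>c_1/2\ \text{ on }[-2\delta,2\delta],\qquad(\pm1)^jf_0^{(j)}(\pm\delta)>0\ \text{ for }j<2\nu .
$$

These inequalities persist in a $C^l$ neighborhood of $f_0$. Finitely many such neighborhoods cover $\mathcal F$, so it suffices to treat $f$ in one of them and take $\delta_0$ to be the smallest $\delta$.

Take a smooth $0\le\chi\le1$ that equals one on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. Define $F$ on $\mathbb R$ by $F=f$ on $[-\delta,\delta]$ and

$$
F^{(2\nu)}=\chi f^{(2\nu)}+(1-\chi)c_1.
$$

Then $c\le F^{(2\nu)}\le C$, and the $C^r$ norm of $F$ is uniformly bounded on each bounded interval. Taylor's formula at $\pm\delta$ shows that $F>0$ everywhere. If $\nu=0$, take $w=F$. Then $g=\sqrt F$ has bounded $C^r$ norm and (S1) holds. From now on let $\nu\ge1$.

*Step 2: splitting.* The polynomials $A$ of degree below $\nu$ with $A^2\le F$ on $\mathbb R$ form a nonempty compact set. Choose one that maximizes the coefficient of $x^{\nu-1}$. We claim that $A^2=F$ at $\nu$ or more points.

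Otherwise, some monic polynomial $P$ of degree $\nu-1$ equals $-A$ at all contact points. Near those points $|A+P|\le|A|$, so $|A+\varepsilon P|\le|A|$ for $0<\varepsilon<1$. Elsewhere $|A|/\sqrt F$ is bounded away from one and $|P|/\sqrt F$ is bounded, because both ratios vanish at infinity. Thus $A+\varepsilon P$ is feasible for small $\varepsilon$, contrary to maximality.

Take distinct contact points $z_1,\dots,z_\nu$. Both $F-A^2$ and its derivative vanish there. Write $\mathbf z=(z_1,z_1,\dots,z_\nu,z_\nu)$, and use square brackets for divided differences. Since $\deg A^2<2\nu$, Newton's interpolation formula gives

$$
F-A^2=Q^2w,\qquad w(x)=F[\mathbf z,x].
$$

Every value of $w$ is a value of $F^{(2\nu)}/(2\nu)!$, so $c\le w\le C$. It follows that $A$ and $Q$ are bounded on $[-1,1]$. This bounds their coefficients, and hence the roots of the monic polynomial $Q$.

*Step 3: the scales of $w$.* Let $I$ have midpoint $x_0$ and length $\eta$. We may assume that $\eta$ is below a small constant, because $\mathcal E(g;I)\le\|g\|_I\le C$. Let $T$ be the Taylor polynomial of $F$ of degree $l$ at $x_0$, and put

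$$
D(t)=\prod_{j=1}^\nu(t+|z_j-x_0|).
$$

Take a smooth partition of unity $\{\chi_t:t=\eta,2\eta,4\eta,\dots\}$ with $|\chi_t^{(j)}|\le Ct^{-j}$ for $j\le l$. We require $\chi_t$ to be supported in $|y-x_0|\le4t$ and, for $t>\eta$, to vanish on $|y-x_0|\le t$. Set

$$
R_t=\chi_t(F-T),\qquad v_t(x)=R_t[\mathbf z,x].
$$

For bounded $t$ and $j\le l$, we have $|R_t^{(j)}|\le Ct^{r-j}$.

For $t>\eta$, the function $v_t$ vanishes on $I$ unless the support of $\chi_t$ contains some $z_j$. This leaves a set $\mathcal T$ of at most $3\nu$ scales, all below a constant $C_1\ge1$. On $I$ we therefore have

$$
w=w_0+v_\eta,\qquad w_0(x)=T[\mathbf z,x]+\sum_{t\in\mathcal T}v_t(x).
$$

We claim that

$$
|v_t^{(j)}(x)|\le Ct^{r-j}/D(t)^2,\qquad x\in I, \tag{S2}
$$

for $t\in\mathcal T$ and $j\le l+1$, and also for $t=\eta$ and $j=0$.

To see this, let $Q_*(y)$ be the product of the factors $y-z_i$ with $|z_i-x_0|>8t$. Let $\mathbf z_*$ list the other $2\nu_*$ entries of $\mathbf z$. Define

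$$
\varphi(y)=\frac{R_t(y)}{Q_*(y)^2(y-x)^j},
$$

with $\varphi=0$ off the support of $R_t$. Now $v_t^{(j)}(x)=j!\,R_t[\mathbf z,x,\dots,x]$, with $x$ repeated $j+1$ times. In a divided difference, a factor $y-a$ cancels one node at $a$. Hence $v_t^{(j)}(x)=j!\,\varphi[\mathbf z_*,x]$.

On the support of $R_t$, each factor of $Q_*$ has modulus at least $|z_i-x_0|/2\ge4t$, and $|y-x|\ge t/2$ if $j>0$. Since $2\nu_*\le l$,

$$
|v_t^{(j)}(x)|\le C\sup|\varphi^{(2\nu_*)}|\le Ct^{r-j-2\nu_*}/Q_*(x_0)^2 .
$$

Finally $D(t)\le Ct^{\nu_*}|Q_*(x_0)|$, which proves (S2).

*Step 4: the product bound.* Since $D(t)\ge t^\nu$ and $r>2\nu$, we have $t^r/D(t)^2\le t^{r-2\nu}$. In particular $|v_\eta|\le C\eta^{r-2\nu}$, so $c\le w_0\le C$ on $I$ for small $\eta$. Define

$$
\omega_j=\max_{\eta\le t\le C_1}t^{r-j}/D(t)^2 .
$$

Taking $t=1$ shows that $\omega_j\ge c$. Using the smaller of the two maximizing scales, and the boundedness of $t^r/D(t)^2$, shows that $\omega_i\omega_j\le C\omega_{i+j}$.

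The polynomial $T[\mathbf z,x]$ has bounded coefficients, so (S2) gives $|w_0^{(j)}|\le C\omega_j$ on $I$. The chain rule then gives $|(\sqrt{w_0})^{(j)}|\le C\omega_j$ for $j\le l+1$. For every $t\ge\eta$ we also have $|Q^{(i)}|\le CD(t)t^{-i}$ on $I$. Apply Leibniz's rule, using this bound at the scale that attains $\omega_{l+1-i}$. Because $r\le l+1$,

$$
|(Q\sqrt{w_0})^{(l+1)}|\le C\max_{\eta\le t\le C_1}\frac{t^{r-l-1}}{D(t)}=\frac{C\eta^{r-l-1}}{D(\eta)} .
$$

Moreover $|g-Q\sqrt{w_0}|\le CD(\eta)|v_\eta|\le C\eta^r/D(\eta)$. Taylor's formula now yields $\mathcal E(g;I)\le C\eta^r/D(\eta)$. Since $\|g\|_I\le CD(\eta)$, (S1) follows. ∎

**LEMMA 2.** *Let $f=\rho+\varepsilon$, where $\rho\in\mathcal H_r^+$ and $0<\varepsilon\le1$. Then $f=g_1^2+g_2^2$ on $[-1,1]$, where $g_1$ and $g_2$ are continuous and satisfy (S1) for all $I\subset[-1,1]$. The constant does not depend on $\rho$ or $\varepsilon$.*

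*Proof.* Define

$$
\lambda(u)=\max_{j\le l}|f^{(j)}(u)|^{1/(r-j)}\in[\varepsilon^{1/r},2].
$$

The rescaled function $x\mapsto\lambda(u)^{-r}f\{u+\lambda(u)x\}$ belongs to $\mathcal F$. By equicontinuity of the derivatives in $\mathcal F$, there is a constant $0<\delta\le\delta_0$ such that $\lambda(u')/\lambda(u)\in[1/2,2]$ whenever $|u'-u|\le\delta\lambda(u)$.

Starting from $u_0=-1$, put $\lambda_i=\lambda(u_i)$ and $u_{i+1}=u_i+\delta\lambda_i/8$, and stop after passing $1$. The intervals $J_i=[u_i,u_{i+1}]$ cover $[-1,1]$, and $\sum_i\lambda_i\le C$.

Apply Lemma 1 at $u_i$ and undo the rescaling. This gives an $\mathbb R^2$-valued function $G_i$ with $|G_i|^2=f$ on $|u-u_i|\le\delta\lambda_i$, an interval that contains $J_{i-1}\cup J_i$. Both components of $G_i$ satisfy (S1), since the inequality is invariant under this rescaling and $\mathcal E(A;I)=0$.

The polynomials $Q$ belonging to $G_i$ and $G_{i+1}$ have at most $l$ roots in total. Hence $J_i$ contains an interval $B_i$ of length at least $c\lambda_i$ that is at distance at least $c\lambda_i$ from all of them. On $B_i$, in rescaled variables, each of the two decompositions has $g^2=f-A^2\ge c$, with $g$ of constant sign. Thus $G_i$ and $G_{i+1}$ have bounded $C^r$ norms there, and their common modulus is bounded below. Each can be written as $\sqrt f(\cos\theta,\sin\theta)$ with an angle of bounded $C^r$ norm.

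On $J_i$, let $G=G_i$ to the left of the middle third of $B_i$, and $G=G_{i+1}$ to its right. Within the middle third, interpolate the two angles by a smooth cutoff. Then $G=(g_1,g_2)$ satisfies $|G|^2=f$, and its rescaled $C^r$ norm on each $B_i$ is bounded.

Suppose that $I$ meets $J_i$. If $|I|\le c_2\lambda_i$ for a small constant $c_2$, then either $I$ lies in some $B_j$, or $G$ coincides on $I$ with a single $G_j$. In both cases (S1) holds. If $|I|>c_2\lambda_i$, Taylor's formula gives

$$
\|f\|_I\le C(\lambda_i+|I|)^r\le C|I|^r, \tag{S3}
$$

and (S1) follows from $\mathcal E(g_j;I)\le\|g_j\|_I$. ∎

### S3. Proofs of Theorems 2 and 3

Put $I_u=[u-dh,u+dh]\cap[-1,1]$. There is a linear projection $\mathcal Q:C[-1,1]\to\mathcal S_m$ with $|\mathcal Qg(u)|\le C\|g\|_{I_u}$, where $C$ depends only on $d$ (DeVore and Lorentz, 1993, Chapter 5). It reproduces polynomials of degree at most $l$, so $|g-\mathcal Qg|(u)\le C\mathcal E(g;I_u)$. Consequently

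$$
|g^2-(\mathcal Qg)^2|(u)\le C\|g\|_{I_u}\mathcal E(g;I_u). \tag{S4}
$$

*Upper bound for $N\ge2$.* Take $g_1,g_2$ from Lemma 2 and set $R=(\mathcal Qg_1)^2+(\mathcal Qg_2)^2$. Then

$$
\|\rho+\varepsilon-R\|_\infty\le Ch^r,\qquad R(u)\le C\|\rho+\varepsilon\|_{I_u}.
$$

The two splines stay in a bounded subset of $\mathcal S_m$. Letting $\varepsilon\to0$ along a subsequence proves both the upper bound and the assertion about zeros.

*Upper bound for $N=1$.* The classes $\mathcal H_r^+$ are nested up to constant factors, so we may assume $r\le2+1/q$. We approximate $f=\rho+\varepsilon$ by $(\mathcal Q\sqrt f)^2$ and use the intervals $J_i$ from Lemma 2. Let $u\in J_i$.

If $2dh>c_2\lambda_i$, the first inequality in (S3) and (S4) bound the error at $u$ by $Ch^r$. Otherwise $I_u$ lies in the interval on which Lemma 1 was applied. If $\nu=0$ there, then $g=\sqrt f$ and the error is again at most $Ch^r$. These cases cover $r\le2$, and in particular $q=\infty$.

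The remaining case has $\nu=1$ and $l=2$. In rescaled variables $A$ is constant, so

$$
F(x)\ge c(x-z_1)^2,\qquad|F'(x)|\le C|x-z_1|,\qquad|F''|\le C.
$$

Let $I$ have length $\eta$, take $x_0\in I$, and put $a=|x_0-z_1|$. We claim that

$$
\|\sqrt F\|_I\,\mathcal E(\sqrt F;I)\le C\{\eta^r+\eta^3/(\eta+a)\}. \tag{S5}
$$

Fix a large constant $C_2$. If $a\le C_2\eta$, approximation by the constant $\min_I\sqrt F$ bounds the left side by $\max_IF-\min_IF\le C\eta^2$.

If $a>C_2\eta$, let $T$ be the quadratic Taylor polynomial of $F$ at $x_0$. On $I$, both $F$ and $T$ differ from $F(x_0)$ by at most $Ca\eta\le F(x_0)/2$. Hence $|\sqrt F-\sqrt T|\le C\eta^r/\sqrt{F(x_0)}$. In addition,

$$
\big|\sqrt T\,(\sqrt T)'''\big|=\Big|\frac{3T'^3}{8T^2}-\frac{3T'T''}{4T}\Big|\le\frac Ca .
$$

Taylor's formula for $\sqrt T$ proves (S5).

In the original variable, with $\bar z$ the image of $z_1$, the error on $J_i$ is at most

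$$
C\{h^r+\lambda_i^{r-2}h^3/(h+|u-\bar z|)\}. \tag{S6}
$$

The integral of its $q$th power over $J_i$ is at most

$$
Ch^{rq}\lambda_i\big\{1+(h/\lambda_i)^{1-(r-2)q}\big\}\le Ch^{rq}\lambda_i ,
$$

because $h\le\lambda_i$ and $(r-2)q\le1$. Sum over $i$ and let $\varepsilon\to0$ as before. By (S6), the resulting approximations also converge uniformly as $m\to\infty$.

*Lower bounds.* For later use, we allow any function that is a sum of $N$ squared polynomials of degree below $d$ between breakpoints at least $h_*$ apart. Every interval $[jh_*,(j+1)h_*]$ has a half with no interior breakpoint.

For small $c$, the function

$$
\rho^{(1)}(u)=cm^{-r}\{1+\sin(4\pi u/h_*)\}
$$

belongs to $\mathcal H_r^+$. Each half interval is a full period, on which the $L^q$ distance of $\rho^{(1)}$ from polynomials of degree at most $2d-2$ is at least $cm^{-r}h_*^{1/q}$. The error on any fixed interval is therefore at least $cm^{-r}$, for every $N$.

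Next, if $J$ is an interval with $|J|\asymp1/m$, $\operatorname{dist}(a,J)\le C/m$ and $b\asymp1/m$, then

$$
\inf_{\deg P<d}\|P^2-(u-a)^2-b^2\|_{L^q(J)}\ge cm^{-2-1/q}. \tag{S7}
$$

Indeed, after rescaling $J$ to $[0,1]$, the pair $(a,b)$ lies in a compact subset of $\mathbb R\times(0,\infty)$, and $P$ may be restricted to a bounded set. The joint infimum is attained. It is positive because a quadratic with two nonreal roots is not a square.

Let $\rho^{(2)}(u)=c\chi(u)(u^2+m^{-2})\in\mathcal H_r^+$, where $\chi\ge0$ is smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Applying (S7) on a half of $[0,h_*]$ gives the lower bound $cm^{-2-1/q}$ for $N=1$. This completes the proof of Theorem 2. ∎

*Proof of Theorem 3.* With the same $\chi$, put

$$
\rho^*(u)=\sum_{j\ge2}e^{-\sqrt j}\,\chi\{4j^2(u-1/j)\}\,\{(u-1/j)^2+4^{-j}\}.
$$

The summands have disjoint supports in $(0,1)$. The $k$th derivative of the $j$th summand is $O(j^{2k}e^{-\sqrt j})$, so $\rho^*\in C^\infty$. Take $j=\lfloor\log_2m\rfloor$. For large $m$, the $j$th cutoff equals one on a knot interval containing $1/j$. Apply (S7) on that interval with $b=2^{-j}$, and multiply by $e^{-\sqrt j}$. ∎

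### S4. Proof of Theorem 4

*Step 1: uniform bounds.* Stack the individuals, so that $\boldsymbol\Sigma$ is block diagonal. Its eigenvalues lie in a fixed interval $[c_3,C_3]$, both on the sieve and at $\boldsymbol\pi_0$. Put $\mathbf e=\mathbf Y-\boldsymbol\mu_0$, $\boldsymbol\Delta=\boldsymbol\mu-\boldsymbol\mu_0$ and $\mathbf H=\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma_0^{-1}$. Then

$$
2n\{L_n(\boldsymbol\pi_0)-L_n(\boldsymbol\pi)\}=\boldsymbol\Delta'\boldsymbol\Sigma^{-1}\boldsymbol\Delta-2\mathbf e'\boldsymbol\Sigma^{-1}\boldsymbol\Delta+\mathcal K+\mathcal Z, \tag{S8}
$$

where

$$
\mathcal K=\log\frac{|\boldsymbol\Sigma|}{|\boldsymbol\Sigma_0|}+\operatorname{tr}(\mathbf H\boldsymbol\Sigma_0)\asymp\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F^2,\qquad
\mathcal Z=\mathbf e'\mathbf H\mathbf e-\operatorname{tr}(\mathbf H\boldsymbol\Sigma_0).
$$

Given the design, $\mathbf e$ is the image of independent sub-Gaussian variables under a matrix of bounded operator norm. For each fixed matrix $\mathbf A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, with probability at least $1-2e^{-x}$,

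$$
|\mathbf e'\mathbf A\mathbf e-\operatorname{tr}(\mathbf A\boldsymbol\Sigma_0)|\le C(\sqrt x\,\|\mathbf A\|_F+x\|\mathbf A\|_{\rm op}). \tag{S9}
$$

The sieve parameters other than $\boldsymbol\gamma$ have $O(m)$ bounded coordinates. The quantities $\boldsymbol\mu$, $\boldsymbol\Sigma$ and $\Gamma$ are Lipschitz in these coordinates, with constants polynomial in $n$, uniformly in $\boldsymbol\gamma$. A net of $\exp(Cm\log n)$ points therefore reproduces all three to within $n^{-3}$. Take $x=C'm\log n=o(m^2)$ with $C'$ large, and apply three inequalities at each point of the net:

1. Inequality (S9) with $\mathbf A=\mathbf H$.
2. Inequality (S9) with $\mathbf A=\boldsymbol\Sigma^{-1}\mathbf P\boldsymbol\Sigma^{-1}$, where $\mathbf P$ projects onto the span of $\boldsymbol\mu_0$ and the $O(m^2)$ B-spline columns for the given $\boldsymbol\beta$. This span contains $\boldsymbol\Delta$ for every $\boldsymbol\gamma$.
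3. Bernstein's inequality for the bounded i.i.d. variables $\{(\Gamma_{\mathbf X_i}-\Gamma_{0\mathbf X_i})(t_{i1},t_{i2})\}^2$, which are squared off-diagonal entries of $\boldsymbol\Sigma-\boldsymbol\Sigma_0$.

Use a union bound, and pass from the net to the sieve on the event $\|\mathbf e\|\le n$. With probability tending to one uniformly in $\boldsymbol\pi_0$, the following hold throughout the sieve:

$$
\begin{gathered}
|\mathcal Z|\le C(m\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F+m^2),\qquad
|\mathbf e'\boldsymbol\Sigma^{-1}\boldsymbol\Delta|\le Cm(\|\boldsymbol\Delta\|+1),\\
n\int\|\Gamma_{\mathbf x}-\Gamma_{0\mathbf x}\|^2dP_{\mathbf X}\le C(\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F^2+m^2).
\end{gathered} \tag{S10}
$$

*Step 2: upper bound.* Let $U(\boldsymbol\pi)=\|\boldsymbol\Delta\|^2+\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F^2$. By (S8) and (S10),

$$
cU(\boldsymbol\pi)-Cm^2\le2n\{L_n(\boldsymbol\pi_0)-L_n(\boldsymbol\pi)\}\le C\{U(\boldsymbol\pi)+m^2\}.
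$$

Construct $\boldsymbol\pi^*$ by keeping the true indices and error variance. Apply the spline projections to $\mu_0$ and the $\phi_{k0}$, and orthonormalize the latter. The uniform errors are $O(m^{-r})$. Approximate $\rho_{k0}$ as in Section S3, with $L^2$ error $O(m^{-r_N})$ and uniform error $o(1)$. For large $n$, $\boldsymbol\pi^*$ lies in the sieve.

The indices have bounded densities, so Bernstein's inequality gives $U(\boldsymbol\pi^*)\le Cn\delta_n^2$ with probability tending to one. Since $L_n(\widehat{\boldsymbol\pi})\ge L_n(\boldsymbol\pi^*)$, we obtain $U(\widehat{\boldsymbol\pi})\le Cn\delta_n^2$. The last line of (S10) gives $\mathcal D_n\le C\delta_n$.

*Step 3: the lower bound $m/\sqrt n$.* Take $\mu_0(t,u)=cu$, which lies in the sieve. Choose $\asymp m^2$ tensor-product B-splines with disjoint supports in a rectangle where $(t_{i1},\mathbf X_i'\boldsymbol\beta_0)$ has density bounded below. Each exceeds a positive constant on a set of probability at least $c/m^2$. Since $n/(m^2\log n)\to\infty$, with probability tending to one all their columns have norm at least $c$. These columns are orthogonal.

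Let $\mathbf P_1$ project onto their span. By (S9) and the same net, $\|\mathbf P_1\boldsymbol\Sigma^{-1}\mathbf e\|^2\asymp m^2$ throughout the sieve, with probability tending to one. The vector $\boldsymbol\Delta_1=c_3\mathbf P_1\widehat{\boldsymbol\Sigma}^{-1}\mathbf e$ has B-spline coefficients of size $O(m)$, so $\boldsymbol\mu_0+\boldsymbol\Delta_1$ is a feasible mean. It satisfies

$$
\boldsymbol\Delta_1'\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Delta_1-2\mathbf e'\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Delta_1\le-c_3\|\mathbf P_1\widehat{\boldsymbol\Sigma}^{-1}\mathbf e\|^2\le-cm^2.
$$

With $\widehat{\boldsymbol\Sigma}$ held fixed, the fitted mean does at least as well. Hence $2\mathbf e'\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\Delta}\ge cm^2$. By (S10), $\|\widehat{\boldsymbol\Delta}\|\ge cm$, and so $\mathcal D_n\ge cm/\sqrt n$.

*Step 4: the lower bound $m^{-r_N}$.* Let $p_k=\langle\widehat\phi_k,\phi_{10}\rangle^2$ for $1\le k\le K$, and let $p_0=1-\sum_{k\ge1}p_k\ge0$. Applying the two covariance operators to $\phi_{10}$ gives

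$$
\|\widehat\Gamma_{\mathbf x}-\Gamma_{0\mathbf x}\|^2\ge p_0\,\rho_{10}(\mathbf x'\boldsymbol\alpha_{10})^2+\sum_{k=1}^Kp_k\{\widehat\rho_k(\mathbf x'\widehat{\boldsymbol\alpha}_k)-\rho_{10}(\mathbf x'\boldsymbol\alpha_{10})\}^2 .
$$

The weights sum to one and do not depend on $\mathbf x$.

Consider a line $\mathbf x=\mathbf x_\perp+u\boldsymbol\alpha_{10}$, where $\mathbf x_\perp$ is orthogonal to $\boldsymbol\alpha_{10}$. Along it, $\widehat\rho_k(\mathbf x'\widehat{\boldsymbol\alpha}_k)$ is a sum of $N$ squared piecewise polynomials in $u$. Its breakpoints are at least $h_*$ apart, because $|\widehat{\boldsymbol\alpha}_k'\boldsymbol\alpha_{10}|\le1$. The zero function has the same form. The lower bounds of Section S3 therefore apply to every term on every such line.

Integrate over a small cylinder around the origin, where the density of $\mathbf X$ is bounded below. For $\rho_{10}=\rho^{(1)}$ we obtain $\mathcal D_n\ge cm^{-r}$. For $N=1$ and $\rho_{10}=\rho^{(2)}$ we obtain $\mathcal D_n\ge cm^{-5/2}$. For each $n$, choose whichever true value from Steps 3 and 4 gives the largest bound. This proves the second assertion. ∎
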